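# A Volumetric Proof of the Unified Theorem on SDP Rank Reduction

Claude

*Autonomous unpublished manuscript*

A theorem of So, Ye and Zhang states that a feasible system of $m$ linear equations in a positive semidefinite matrix, with positive semidefinite coefficient matrices, has an approximate solution of rank at most any prescribed integer $d\ge1$, with explicit bounds on the relative error. We give a short proof of this theorem, with its constants and its randomized rounding guarantee, by comparing volumes. The candidate solutions are parametrized by a Euclidean ball. Adding two quadratic inequalities shows that the candidates violating any one bound lie in a small ellipsoid, and these ellipsoids cannot cover the ball. One argument handles both the upper and the lower bounds. The analysis uses no Gaussian calculations, no moment generating functions and no preliminary rank reduction.

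*Key words:* Semidefinite Programming; Low-rank Matrices; Randomized Algorithm; Ellipsoids; Metric Embedding

*MSC Subject Classification:* Primary: 90C22; Secondary: 52A38, 68W20

---

## 1. Introduction

This note concerns low-rank approximate solutions of the system

$$A_i\bullet X=b_i\quad\text{for } i=1,\dots,m;\qquad X\succeq 0. \tag{1}$$

Here $X$ and $A_1,\dots,A_m$ are real symmetric positive semidefinite (psd) $n\times n$ matrices, and $P\bullet Q=\mathrm{Tr}(P^TQ)$. A feasible system of this kind has a solution of rank at most $\sqrt{2m}$ (Barvinok [2], Pataki [10]). To go lower, one must in general allow some error. So, Ye and Zhang [12, Theorem 1.1] bounded this error for every target rank, and our purpose is to give a simpler proof of their result:

**Theorem 1.1 (So, Ye and Zhang)** *Suppose that $A_1,\dots,A_m$ are psd and that (1) has a solution $X$. Let $d\ge1$ be an integer, put $r=\min\{\sqrt{2m},n\}$ and $T=12\ln(4mr)/d$, and define*

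$$\alpha=1+\max\left\{T,\sqrt T\right\},\qquad \beta=\max\left\{\frac{1}{e(2m)^{2/d}},\ 1-\sqrt{\frac{4\ln(2m)}{d}}\right\}. \tag{2}$$

*Then some $X_0\succeq0$ of rank at most $d$ satisfies*

$$\beta\, b_i\le A_i\bullet X_0\le\alpha\, b_i\qquad\text{for } i=1,\dots,m. \tag{3}$$

*Given $X$, a randomized algorithm finds such an $X_0$ in expected polynomial time.*

**Remarks.**

(i) In [12], each of $\alpha$ and $\beta$ is defined by two cases. The values agree with (2), because $T\ge\sqrt T$ exactly when $d\le12\ln(4mr)$, and the second term in $\beta$ is positive exactly when $d>4\ln(2m)$.

(ii) As in [12], the algorithm rounds a solution $X$ supplied by semidefinite programming, and it is analyzed with exact real arithmetic and sampling.

(iii) The proof in [12] first applies the Barvinok–Pataki theorem and then derives two separate Chernoff bounds for Gaussian quadratic forms. We replace all three steps by one volume estimate, Proposition 2.1. At the end of Section 2 we also compare our proof with the shortest Gaussian argument known to us.

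(iv) We borrow two geometric ideas. Bounding part of a ball by enclosing it in a body of known volume is the elementary way to estimate spherical caps (Ball [1, Lecture 2]). Obtaining an enclosing ellipsoid by adding quadratic inequalities is a device of the ellipsoid method (Burrell and Todd [4]). We have not seen them applied to Theorem 1.1.

## 2. Proof of the Main Result

We begin with the usual normalization, as in [3, 12]. Write $X=UU^T$ with $U\in\mathbb R^{n\times n}$. The matrix $U^TA_iU$ is psd with trace $b_i$, so it equals $b_iH_i$ for some psd $H_i$ of trace $1$. (If $b_i=0$, then $U^TA_iU=0$ and we take $H_i=I/n$.) For any $V\in\mathbb R^{n\times d}$, the matrix $X_0=UVV^TU^T$ is psd, has rank at most $d$, and satisfies

$$A_i\bullet X_0=b_i\,\left(H_i\bullet VV^T\right).$$

We look for $V$ in the Euclidean ball

$$B=\left\{V\in\mathbb R^{n\times d}: I\bullet VV^T\le n\right\},$$

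and we scale Lebesgue measure on $\mathbb R^{n\times d}$ so that $\mathrm{vol}(B)=1$. Since $12\ln(4mr)\ge8\ln(4m)$, the existence of $X_0$ follows from the next statement.

**Theorem 1.1′** *Let $H_1,\dots,H_m$ be psd matrices of trace $1$, and define $\alpha,\beta$ by (2) with any $T\ge8\ln(4m)/d$. Then the set of $V\in B$ such that*

$$\beta\le H_i\bullet VV^T\le\alpha\qquad\text{for } i=1,\dots,m$$

*has volume at least $1/4$.*

The algorithmic claim follows as well. If $d\ge n$, we return $X$. Otherwise we run the procedure below, which by Theorem 1.1′ takes at most four rounds in expectation.

> **Algorithm 1** Procedure BallRound
>
> **Input:** The data of (1), a solution $X=UU^T$, and an integer $d\ge1$.
> **Output:** A psd matrix $X_0$ of rank at most $d$ satisfying (3).
>
> 1: draw $V$ uniformly from $B$ and set $X_0=UVV^TU^T$
> 2: return $X_0$ if (3) holds; otherwise go to line 1

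Each round takes polynomial time. For instance, one can sample $V=\sqrt n\,\tau^{1/(nd)}G/\|G\|_F$, where $G$ is a standard Gaussian $n\times d$ matrix and $\tau$ is independent of $G$ and uniform on $[0,1]$.

To prove Theorem 1.1′ we need the volume of an ellipsoid. For $M\succ0$ and $c>0$,

$$\mathrm{vol}\left\{V\in\mathbb R^{n\times d}: M\bullet VV^T\le cn\right\}=\left(\frac{c^n}{\det M}\right)^{d/2}, \tag{4}$$

because this set is obtained from $B$ by applying $\sqrt c\,M^{-1/2}$ to each of the $d$ columns.

**Proposition 2.1** *Let $H$ be psd with trace $1$, and define*

$$E_x=\begin{cases}\{V\in B: H\bullet VV^T<x\}&\text{for } 0<x<1,\\[2pt] \{V\in B: H\bullet VV^T>x\}&\text{for } x>1.\end{cases}$$

*In both cases, $\mathrm{vol}(E_x)\le\left(xe^{1-x}\right)^{d/2}$.*

PROOF. Put $s=1/x-1$, which has the sign of $1-x$. In both cases, every $V\in E_x$ satisfies $sH\bullet VV^T\le sx=1-x$. Adding this to $I\bullet VV^T\le n$ gives

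$$(I+sH)\bullet VV^T\le n+1-x\le e^{(1-x)/n}\,n. \tag{5}$$

The eigenvalues $\lambda_k$ of $H$ lie in $[0,1]$ and sum to $1$. By the weighted arithmetic–geometric mean inequality, $1+s\lambda_k=(1-\lambda_k)+\lambda_k x^{-1}\ge x^{-\lambda_k}$. Hence

$$I+sH\succ0\qquad\text{and}\qquad\det(I+sH)\ge1/x. \tag{6}$$

Thus (5) places $E_x$ in an ellipsoid, whose volume is at most $(xe^{1-x})^{d/2}$ by (4) and (6). □

It remains to substitute the values (2).

PROOF OF THEOREM 1.1′. The bound in Proposition 2.1 equals $e^{-d\varphi(x)/2}$, where

$$\varphi(x)=x-1-\ln x=\int_1^x\frac{u-1}{u}\,du\ \ge\ \frac{(x-1)^2}{2\max\{1,x\}}.$$

We have $0<\beta<1$. Whichever term attains the maximum defining $\beta$,

$$\varphi(\beta)\ge\max\left\{-1-\ln\beta,\ \frac{(1-\beta)^2}{2}\right\}\ge\frac{2\ln(2m)}{d}.$$

The number $a=\alpha-1>0$ satisfies $a^2\ge T$ and $a^2\ge aT$, so

$$\varphi(\alpha)\ge\frac{a^2}{2(1+a)}\ge\frac T4\ge\frac{2\ln(4m)}{d}.$$

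By Proposition 2.1, each of the $m$ lower bounds fails on a subset of $B$ of volume at most $1/(2m)$, and each of the $m$ upper bounds fails on a subset of volume at most $1/(4m)$. The rest of $B$ has volume at least $1/4$. This proves Theorem 1.1′, and with it Theorem 1.1. □

**Remarks.** The proof in [12] can already be shortened by known techniques. The shortest version we know takes a matrix $G$ with independent $\mathcal N(0,1/d)$ entries and proceeds as follows:

(a) Diagonalize $H$ and use rotation invariance to write $H\bullet GG^T$ as a convex combination of normalized chi-square variables.

(b) Use convexity to reduce the exponential moment to that of a single such variable.

(c) Compute this moment from independence and the Gaussian integral.

(d) Apply Markov's inequality to the exponential, and choose the exponent.

These steps appear in [12, Proposition 2.1] for the lower tail. Variants of them give rank-independent bounds for both tails in Roosta-Khorasani and Ascher [11, Theorems 1 and 3]. In fact, inequality (10) of [12] is valid for all $0\le t<d/2$, which already removes $r$ from the theorem. We therefore claim no novelty for the expression $(xe^{1-x})^{d/2}$ or for the absence of $r$ from Theorem 1.1′.

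The two arguments are related by the identity $\mathbb E\exp(-\tfrac{sd}{2}H\bullet GG^T)=\det(I+sH)^{-d/2}$. Our inequality (6) is the counterpart of step (b), and our $s$ corresponds to the Chernoff exponent. The simplification lies in steps (a), (c) and (d). On the ball, their work is done by the addition in (5) and by the rule that a linear map scales volume by its determinant. No distribution is identified and no moment is computed.

## 3. Some Applications of the Main Result

The earlier results that Theorem 1.1 was designed to unify now have volumetric proofs too. We record two.

(i) *(Small Relative Error)* Let $\epsilon\in(0,1)$ and $d\ge8\epsilon^{-2}\ln(4m)$. Taking $T=8\ln(4m)/d$ in Theorem 1.1′ gives $\alpha\le1+\epsilon$ and $\beta\ge1-\epsilon$. Hence a feasible system (1) with psd $A_i$ has an approximate solution of rank at most $d$ and relative error at most $\epsilon$. This is the result of Barvinok [3, Chapter V, Proposition 6.1].

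(ii) *(Metric Embedding)* Given $N\ge2$ distinct points of $\mathbb R^n$, apply Theorem 1.1′ with $T=8\ln(4m)/d$ to the $m=\binom N2$ matrices $uu^T$, where $u$ runs over the normalized differences of the points. Since $uu^T\bullet VV^T=\|V^Tu\|_2^2$, we obtain a linear map $v\mapsto V^Tv$ into $\mathbb R^d$ that multiplies each squared distance by a factor in $[\beta,\alpha]$. With $d$ as in (i), this is the Johnson–Lindenstrauss lemma (Johnson and Lindenstrauss [7], Dasgupta and Gupta [5]). For $d\le\ln N$, the distortion is at most $\sqrt{\alpha/\beta}=O(N^{2/d}\sqrt{(\ln N)/d})$, which is the bound in Matoušek [8, 9].

For rank-one constraints and large $d$, more is known. Jain [6] uses a random walk in matrix space to reduce the rank from $2d$ to $d$ with relative error $O(\sqrt{\ln(2+m/d^2)/d})$. Our argument does not give this improvement of the logarithm.

## 4. A Refinement of the Main Result

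The geometric viewpoint also shows that the two tails *together* obey the bound that Proposition 2.1 gives for each. The case distinctions in (2) then merge into a single inequality. This is not needed for Theorem 1.1.

**Theorem 4.1** *Let $H_1,\dots,H_m$ be psd matrices of trace $1$, and write $z_i=H_i\bullet VV^T$. For every $\delta\in(0,1/m)$, the set of $V\in B$ such that $z_ie^{1-z_i}\ge\delta^{2/d}$ for all $i$ has volume at least $1-m\delta$. Moreover, some $V\in B$ satisfies*

$$z_i\,e^{1-z_i}\ge m^{-2/d}\qquad\text{for } i=1,\dots,m.$$

PROOF. Fix $H=H_i$, and let $p<1<q$ be the two positive roots of $xe^{1-x}=\delta^{2/d}$. The $i$-th inequality fails exactly on $E_p\cup E_q$. For $x\in\{p,q\}$ and $s=1/x-1$, consider the linear map

$$V\mapsto W=e^{(x-1)/(2n)}(I+sH)^{1/2}\,V.$$

By (5) it sends $E_x$ into $B$, and by (6) it multiplies volumes by at least $(e^{x-1}/x)^{d/2}=1/\delta$. Furthermore,

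$$H\bullet WW^T=e^{(x-1)/n}\,(H+sH^2)\bullet VV^T.$$

Now use $H^2\preceq H$. If $x=p$, then $s>0$ and $H+sH^2\preceq H/p$, so every $V\in E_p$ gives

$$H\bullet WW^T\le (H\bullet VV^T)/p<1.$$

If $x=q$, then $s<0$ and $H+sH^2\succeq H/q$, so every $V\in E_q$ gives

$$H\bullet WW^T\ge (H\bullet VV^T)/q>1.$$

The images of $E_p$ and $E_q$ are therefore disjoint subsets of $B$, whence $\mathrm{vol}(E_p)+\mathrm{vol}(E_q)\le\delta$. Summing over $i$ proves the first claim. The second follows by letting $\delta$ increase to $1/m$ and using the compactness of $B$. □

## 5. Conclusion

We have derived the So–Ye–Zhang theorem, with its stated constants and a rounding algorithm, from the fact that $2m$ ellipsoids of total volume at most $3/4$ cannot cover a ball of volume $1$. Each ellipsoid comes from adding a multiple of one violated bound to the inequality that defines the ball. The upper and lower bounds differ only in the sign of that multiple.
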